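# Minimax Parameter Estimation in Deviated Gaussian Mixture of Experts for Every Known Base Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A deviated Gaussian mixture of experts has conditional density $(1-\lambda)g_0+\lambda p_G$, where $g_0$ is known and $p_G$ is a mixture of at most $k$ Gaussian linear experts. Existing rates require $g_0$ to be distinguishable from the experts, or to be a Gaussian mixture itself. We determine the minimax rates for **every** conditional density $g_0$, up to constant factors. Whenever $\lambda$ is identifiable, its minimax rate is $n^{-1/(2\kappa)}$, where $\kappa$ is a rational number in $[1,4k-1]$ that measures how well signed mixtures approximate $g_0$. An analogous law holds for $(\lambda,G)$, and maximum likelihood attains both rates up to logarithms. We have $\kappa=1$ unless $g_0$ is a finite sum of Gaussian experts times polynomials. The slowest rate, $n^{-1/(8k-2)}$, occurs for every $k$, and every rational $\kappa\ge1$ occurs for some $k$. For an explicit family of base densities, the number of experts at which root-$n$ estimation breaks down is governed by the exponent of matrix multiplication.

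## 1 INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, where $X$ has Lebesgue density $\bar f$ on $\mathcal X\subset\mathbb R^d$ and $Y$ has conditional density
$$p_{\lambda,G}(y|x)=(1-\lambda)g_0(y|x)+\lambda p_G(y|x),\qquad p_G=\int f_\theta\,dG(\theta).\tag{1}$$
For $\theta=(a,b,\sigma)$, the expert $f_\theta(\cdot|x)$ is the Gaussian density with mean $a^\top x+b$ and variance $\sigma$. The base density $g_0$ is known. The unknowns are $\lambda\in[0,1]$ and $G\in\mathcal O_k(\Theta)$, the set of probability measures on $\Theta$ with at most $k$ atoms. In goodness-of-fit and multiple testing, $g_0$ is the null model and $\lambda$ is the non-null fraction. In fine-tuning, $g_0$ is a frozen pre-trained model.

**Standing assumptions.** The set $\mathcal X$ is bounded, and $\Theta\subset\mathbb R^d\times\mathbb R\times(0,\infty)$ is a compact box with nonempty interior. Nothing is assumed about $g_0$. Weights may be arbitrarily small and experts arbitrarily close.

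**Maximum likelihood estimation.** The MLE $(\hat\lambda_n,\widehat G_n)$ maximizes $\sum_i\log p_{\lambda,G}(Y_i|X_i)$ over $[0,1]\times\mathcal O_k(\Theta)$.

**Challenge discussion.** Nguyen, Nguyen and Ho [1] studied model (1) and identified the interaction between $g_0$ and the experts as its main difficulty. They gave pointwise upper bounds in two cases: under a linear independence condition called distinguishability, and when $g_0$ is a finite Gaussian mixture. The covariate-free theory of Do, Ho and Nguyen [2] has a similar scope. The minimax results of [3, 4, 5] concern a single deviating component. Without a base density, Zhang and Zhang [6] solved the polynomial system behind the exponents in [1], and Nguyen, Le, Rinaldo and Ho [7] obtained minimax rates for location-scale Gaussian mixtures.

These works leave open which base densities slow estimation down, and by how much. Linear independence cannot settle this. A density can lie outside the span of the experts and still be a limit of combinations whose atoms merge, possibly at several scales.

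| Base density | Index $\kappa$ | Rate for $\lambda$ | Rate for $(\lambda,G)$ |
|---|---|---|---|
| Not a limit of signed mixtures | $1$ | $n^{-1/2}$ | $n^{-1/(4k-2)}$ |
| A limit, but not a signed mixture | rational, in $(1,4k-1]$ | $n^{-1/(2\kappa)}$ | $n^{-1/(2\kappa_*)}$ |
| Worst case of the previous row | $4k-1$ | $n^{-1/(8k-2)}$ | $n^{-1/(8k-2)}$ |
| A signed mixture | $\infty$ | not identifiable | not identifiable |

*Table 1: Minimax rates. Signed mixtures have at most $k$ positive and $k$ negative weights. The last column uses the loss (5).*

**Contribution.** We replace the distinguishability condition by a numerical index.

**1. Exact rates for every base density.** Theorems 1 and 2 classify all $g_0$ and give matching upper and lower bounds (Table 1).

**2. The range of possible rates.** Theorem 3 finds the worst identifiable base for each $k$. It costs exactly as much as doubling the number of experts. The theorem also shows that every rational index occurs.

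**3. The boundary of root-$n$ estimation.** Theorem 4 shows that, with covariates, locating this boundary includes the problem of approximating the border rank of a cubic form.

**Organization.** Section 2 defines the index and treats density estimation. Section 3 states the main results and sketches the proofs. Section 4 concludes. Complete proofs are in Appendices A and B.

**Notation.** Integrals of functions of $(x,y)$, including $\|\cdot\|_1$, are taken against $\bar f(x)\,dx\,dy$. We write $V$ and $h$ for the total variation and Hellinger distances. For a signed measure $\mu=\mu_+-\mu_-$, put $|\mu|=\mu_+(\Theta)+\mu_-(\Theta)$ and $p_\mu=\int f_\theta\,d\mu$. Constants in $\lesssim$ and $\asymp$ may depend on $g_0,k,\Theta,\mathcal X,\bar f$, but not on $n,\lambda,G$.

## 2 BACKGROUND

Let $\mathcal S_k$ be the set of discrete signed measures on $\Theta$ with at most $k$ positive and $k$ negative atoms. Any two densities of the model satisfy
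$$p_{\lambda,G}-p_{\lambda',G'}=p_\nu-\epsilon g_0,\qquad \nu=\lambda G-\lambda'G'\in\mathcal S_k,\quad \epsilon=\nu(\Theta)=\lambda-\lambda'.\tag{2}$$
To hide a change $\epsilon$ in the mixing proportion, the experts must therefore imitate $g_0$ with weights of size $O(1/|\epsilon|)$.

**Definition 1 (Distinguishability index).** For $A\ge1$, let
$$\mathcal E(A)=\min\{\|g_0-p_\mu\|_1:\ \mu\in\mathcal S_k,\ |\mu|\le A\}.$$
The index $\kappa=\kappa(g_0,k)$ is $\infty$ if $g_0=p_\mu$ for some $\mu\in\mathcal S_k$. Otherwise it is the number for which $\mathcal E(A)\asymp A^{1-\kappa}$.

The existence of this number is part of Theorem 1. The base densities with $\kappa>1$ will belong to the following class.

**Definition 2 (Gram–Charlier functions).** A Gram–Charlier function is a finite linear combination of experts and their parameter derivatives. Equivalently, it has the form
$$u=\sum_{j=1}^JQ_j(x,-\partial_y)f_{\theta_j},\qquad Q_j(x,t)=\sum_{l=0}^{D_j}q_{jl}(x)t^l,$$
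where the *nodes* $\theta_j\in\Theta$ are distinct, $q_{jl}$ is a polynomial of degree at most $l$, and $q_{jD_j}\ne0$. We call $D_j$ the *degree* of the node and $\sum_j(D_j+2)-2$ the *order* of $u$. The class $\mathcal H_r$ consists of zero and the functions of order at most $r$.

The representation is unique (Appendix B.2). A signed mixture with $N$ atoms has order $2N-2$.

Density estimation needs no condition on $g_0$.

**Proposition 1 (Density estimation rate).** For every $g_0$, uniformly in $(\lambda,G)$ and $n\ge2$,
$$\mathbb E\,V(p_{\hat\lambda_n,\widehat G_n},p_{\lambda,G})\lesssim\sqrt{\log n/n}.$$
There is also a minimum-distance estimator with $\mathbb E\,V(p_{\tilde\lambda_n,\widetilde G_n},p_{\lambda,G})\lesssim n^{-1/2}$.

The proof is in Appendix B.6.

## 3 MINIMAX RATES OF PARAMETER ESTIMATION

Below, infima run over all estimators and suprema over $[0,1]\times\mathcal O_k(\Theta)$.

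### 3.1 Arbitrary Base Densities

**Theorem 1.** Let $g_0$ be any conditional density and let $k\ge1$.

(a) The index exists. It is either $\infty$ or a rational number in $[1,4k-1]$. If $g_0\notin\mathcal H_{4k-2}$, then $\kappa=1$.

(b) The proportion $\lambda$ is identifiable if and only if $\kappa<\infty$. In that case, for all parameters with $\lambda+\lambda'>0$,
$$V(p_{\lambda,G},p_{\lambda',G'})\gtrsim(\lambda+\lambda')^{1-\kappa}|\lambda-\lambda'|^\kappa .\tag{3}$$

(c) If $\kappa<\infty$, then
$$\inf_{\bar\lambda_n}\sup_{\lambda,G}\mathbb E|\bar\lambda_n-\lambda|\asymp n^{-1/(2\kappa)},\tag{4}$$
and the maximal risk of the MLE is $O((\log n/n)^{1/(2\kappa)})$.

The proof is in Appendix A.1. In particular, $\lambda$ is uniformly root-$n$ estimable **if and only if** $g_0$ is not an $L^1$ limit of functions $p_\mu$ with $\mu\in\mathcal S_k$.

For the experts we use the heat metric of [7], with a slope term added:
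$$\rho(\theta,\theta')=\|a-a'\|+|b-b'|+|\sigma-\sigma'|^{1/2}.$$
Let $W$ be the 2-Wasserstein distance for $\rho$. Following the form of the losses in [1, 2], put
$$\mathcal D\big((\lambda,G),(\lambda',G')\big)=|\lambda-\lambda'|+(\lambda+\lambda')W^2(G,G').\tag{5}$$

**Theorem 2.** Suppose that $\kappa<\infty$. There is a rational number $\kappa_*$ with
$$\max\{\kappa,2k-1\}\le\kappa_*\le4k-1$$
such that $V(p_{\lambda,G},p_{\lambda',G'})\gtrsim(\lambda+\lambda')^{1-\kappa_*}\mathcal D^{\kappa_*}$ whenever $\lambda+\lambda'>0$, and
$$\inf_{\bar\lambda_n,\bar G_n}\sup_{\lambda,G}\mathbb E\,\mathcal D\big((\bar\lambda_n,\bar G_n),(\lambda,G)\big)\asymp n^{-1/(2\kappa_*)}.$$
The maximal risk of the MLE is $O((\log n/n)^{1/(2\kappa_*)})$. If $\kappa=1$, then $\kappa_*=2k-1$.

The proof is in Appendix A.2. We add two comments.

**(i)** The inverse bound covers vanishing proportions. It gives $\mathbb E\,W^2(\widetilde G_n,G)\lesssim(n\lambda^2)^{-1/(2\kappa_*)}$.

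**(ii)** The exponent $2k-1$ corresponds to the known rates for ordinary location-scale mixtures [7]. The new content is the effect of the base density. Our bounds are uniform, so they do not exclude faster pointwise rates at a fixed $G$.

### 3.2 Least Favorable Base Densities

Fix an interior point $\theta^\circ=(a^\circ,b^\circ,\sigma^\circ)$ of $\Theta$ and a point $\theta^+=(a^\circ,b^\circ,\sigma^+)\in\Theta$ with $\sigma^+>\sigma^\circ$. Every parameter derivative of $f_{\theta^\circ}$ integrates to zero in $y$ and is $O(f_{\theta^+})$. Adding a small multiple $\gamma>0$ of it to $f_{\theta^+}$ therefore gives a conditional density.

**Theorem 3.** (a) For every $k$, the index equals $4k-1$ for the base density
$$g_0=\begin{cases}\dfrac{(y-a^{\circ\top}x-b^\circ)^2}{\sigma^\circ}\,f_{\theta^\circ},&k=1,\\[2mm] f_{\theta^+}+\gamma\,\partial_bf_{\theta^\circ},&k\ge2.\end{cases}$$

(b) Every rational number $\kappa\ge1$ is the index of some pair $(g_0,k)$.

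The proof is in Appendix A.3. Since $4k-1=2(2k)-1$, the worst base with $k$ experts is as hard, in the loss $\mathcal D$, as a base of index one with $2k$ experts.

Such examples also show that two earlier sufficient conditions for root-$n$ estimation need strengthening.

**(i)** For $k=1$, the density in (a) is not Gaussian, yet the minimax rate for $\lambda$ is $n^{-1/6}$. So non-Gaussianity of the base is not enough for the conclusion of [5, Theorem 2].

**(ii)** Let $e_1$ be the direction of the first slope coordinate and $\partial_1$ the derivative along it. Take $g_0=f_{\theta^+}+\gamma\partial_1f_{\theta^\circ}$ and $\lambda^*G_*=\frac14(\delta_{\theta^+}+\delta_{\theta^\circ})$. Definition 1 of [1] allows only constant coefficients, so it holds here: $\partial_1f_{\theta^\circ}$ carries a factor $x_1$. However,
$$\lambda G=(\tfrac14+\epsilon)\delta_{\theta^+}+\tfrac14\delta_{\theta^\circ+4\gamma\epsilon e_1}$$
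has $\lambda-\lambda^*=\epsilon$ and $V=O(\epsilon^2)$. The inverse bound in [1, Theorem 1] therefore fails for this base.

### 3.3 The Boundary of Root-$n$ Estimation

The index is nondecreasing in $k$. Let $k_c(g_0)$ be the least $k$ for which $\lambda$ is not uniformly root-$n$ estimable. For a real cubic form $T$ on $\mathbb R^d$, the border Waring rank $\underline R(T)$ is the least $R$ such that $T$ is a limit of sums of $R$ cubes of real linear forms.

**Theorem 4.** For a nonzero cubic form $T$, let $g_T=f_{\theta^+}+\gamma\,T(\partial_a)f_{\theta^\circ}$. Then $\lambda$ is identifiable for every $k$, and
$$\tfrac12\underline R(T)\le k_c(g_T)\le2\underline R(T)+1 .$$
If the covariate consists of three $m\times m$ matrices and $T=\operatorname{tr}(M_1M_2M_3)$, then $k_c(g_T)=m^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

The proof is in Appendix A.4.

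### 3.4 Proof Sketch

**Step 1.** At a fixed covariate, the moment generating function of an element of $\mathcal H_r$ is controlled by its first $r+1$ Taylor coefficients, however the nodes merge. Hence $\mathcal H_r$ is closed, which gives the classification. We extend the sign-change argument of Kalai, Moitra and Valiant [8], also used in [6, 7], to polynomial coefficients. We combine it with an induction over scales in the spirit of Heinrich and Kahn [9].

**Step 2.** Atoms of total mass $A$ within distance $cA^{-1/D}$ of a node cannot produce its derivative of order $D$. We follow this discrepancy through all larger scales and obtain $\mathcal E(A)\gtrsim A^{-(4k-2)}$. Since finitely many moments control the $L^1$ norm, semialgebraic geometry then gives an exact rational power. Belkin and Sinha [10] used such geometry to obtain polynomial upper bounds for mixtures.

**Step 3.** Lower bounds need closeness in Hellinger distance, while $g_0$ may vanish or have light tails. We show that extremal configurations can be taken to carry mass of order one near every node at which they make an error. This mass makes the Hellinger and total variation distances comparable.

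**Step 4.** For sharpness we start from Gauss–Hermite quadrature, as in [6, 11]. We differentiate it and add one distant atom, which cancels two further moments.

## 4 CONCLUSION

For every base density, the minimax rate for the mixing proportion is determined by one approximation exponent. Identifiability alone guarantees the rate $n^{-1/(8k-2)}$ for the proportion and for the joint loss, and this cannot be improved.

Our constants are not explicit, and $k$ and $d$ are fixed. We do not give a closed formula for the index of a general Gram–Charlier density. By Theorem 4, even locating the first $k$ with $\kappa>1$ for all such densities would determine $\omega$.

# Supplementary Material

## A PROOF OF MAIN RESULTS

We first state four lemmas, which are proved in Appendix B. Write $[t^l]F$ for a Taylor coefficient at zero. For $z=(m,s)\in\mathbb R^2$, let
$$E_z(t)=e^{mt+st^2/2},\qquad z_x(\theta)=(a^\top x+b,\sigma).$$
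A Gram–Charlier function has the transform
$$\hat u(x,t)=\int e^{ty}u(y|x)\,dy=\sum_jQ_j(x,t)E_{z_x(\theta_j)}(t).$$
Each $[t^l]\hat u$ is a polynomial in $x$ of degree at most $l$. Let $\mathsf m_r(u)$ be the largest absolute coefficient of these polynomials for $l\le r$. Dividing $\hat u$ by $\hat f_\theta$, for any $\theta\in\Theta$, changes this quantity by a bounded factor.

**Lemma 1.** Fix $r$. The following hold, uniformly over $u\in\mathcal H_r$.

(a) The set $\{u\in\mathcal H_r:\|u\|_1\le1\}$ is compact in $L^1$.

(b) $\|u\|_1\asymp\mathsf m_r(u)$.

(c) If $u'$ is the part of $u$ carried by some nodes at distance at least $\eta$ from the others, then $\|u'\|_1\le C_\eta\|u\|_1$.

(d) There is $\delta_0>0$ such that $\int u^2/f_\theta\lesssim\|u\|_1^2$ whenever all nodes are within $\delta_0$ of $\theta\in\Theta$.

**Lemma 2.** Fix $N$ and a Gram–Charlier function $g$ with one node, of degree $D\ge1$. If $\mu$ has at most $N$ atoms and $|\mu|\le A$, where $A\ge1$, then $\|p_\mu-g\|_1\gtrsim A^{-2N/D}$.

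Call a subset of a finite set *$\delta$-isolated* if it is at distance at least $\delta$ from the remaining points. Define
$$\tau(\nu)=\max\{\delta^2|\nu(S)|:\ 0<\delta\le1,\ S\text{ is $\delta$-isolated in }\operatorname{supp}\nu\}.$$
Clearly $|\nu(\Theta)|\le\tau(\nu)\le|\nu|$. Also, $\tau(\sum_j\nu_j)\asymp\max_j\tau(\nu_j)$ for boundedly many measures whose supports are a fixed distance apart.

**Lemma 3.** (a) $\mathcal D((\lambda,G),(\lambda',G'))\asymp\tau(\lambda G-\lambda'G')$.

(b) If $\nu\in\mathcal S_k$ and $|\nu|\le1$, then $\tau(\nu)\lesssim\|p_\nu\|_1^{1/(2k-1)}$.

(c) Fix $N\ge1$ and a Gram–Charlier function $g$ whose nodes have degree at most $D$. If $\nu$ has at most $N$ atoms and $|\nu|\le1$, then for every $\epsilon\in\mathbb R$,
$$\tau(\nu)\lesssim|\epsilon|+\|p_\nu-\epsilon g\|_1^{2/(2N+D)}.$$

**Lemma 4.** For $k\ge2$ there are points $z_1,\dots,z_{2k-1}\in\mathbb R^2$ and weights $c_i$, of which $k-1$ are positive and $k$ are negative, such that
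$$\sum_ic_iE_{z_i}(t)=t+O(t^{4k-1}).$$

We also use two standard facts.

*Power law* [12]. The infimum of a semialgebraic function over a semialgebraic family of sets is semialgebraic. A positive semialgebraic function of one variable is asymptotic, at $0^+$ or at $\infty$, to a constant times a rational power.

*Le Cam's bound.* If two parameters satisfy $h(p,p')\le cn^{-1/2}$ for a small absolute constant $c$, the minimax risk is at least a constant times the loss between them. This applies to any symmetric loss satisfying the triangle inequality up to a constant. The loss $\mathcal D$ does so, because $W$ is a bounded metric and $\mathcal D\asymp|\lambda-\lambda'|+\min(\lambda,\lambda')W^2$.

Finally, the *pair generated by* a nonzero $\nu\in\mathcal S_k$ is defined by $\lambda G=\nu_+/(2|\nu|)$ and $\lambda'G'=\nu_-/(2|\nu|)$.

### A.1 Proof of Theorem 1

**Step 1 - The extreme cases.** Suppose that $g_0=p_\mu$ with $\mu\in\mathcal S_k$. Then $\mu(\Theta)=1$, and by (2) the pair generated by $\mu$ has equal densities and different proportions. So $\lambda$ is not identifiable.

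If $\inf_A\mathcal E(A)>0$, then $\kappa=1$, since $\mathcal E\le1$. The parameters $(\frac12,G)$ and $(\frac12+\epsilon,G)$ satisfy $h\lesssim\epsilon$, which gives the lower bound in (4).

In Steps 2–5 we assume that $\mathcal E(A)\to0$ and that $g_0\ne p_\mu$ for all $\mu\in\mathcal S_k$.

**Step 2 - Splitting around the nodes.** Lemma 1(a) gives $g_0\in\mathcal H_{4k-2}$. Write $g_0=\sum_{j=1}^Jg_j$, where $g_j$ has the single node $\theta_j$, of degree $D_j\le4k-2$. If $D_j=0$, write $g_j=q_jf_{\theta_j}$. All functions $p_\nu-\epsilon g_0$ with $\nu\in\mathcal S_k$ lie in $\mathcal H_{8k-2}$.

Take $\delta_0$ from Lemma 1(d) for this class. Fix $\eta\le\delta_0/2$ such that the nodes are more than $4\eta$ apart. Let $U_j\subset\Theta$ be the closed ball of radius $\eta$ about $\theta_j$.

Given $\nu\in\mathcal S_k$, the pigeonhole principle gives $\eta'\in[4^{-k}\eta,\eta]$ such that no atom has distance in $(\eta',2\eta')$ from the set of nodes. Let $\nu_j$ be the part of $\nu$ within $\eta'$ of $\theta_j$, and let $\nu_0$ be the rest. By Lemma 1(c),
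$$\|p_{\nu_0}\|_1+\sum_{j=1}^J\|p_{\nu_j}-\epsilon g_j\|_1\lesssim v:=\|p_\nu-\epsilon g_0\|_1 .\tag{6}$$

Suppose that $\epsilon>0$ and $v\le c_0\epsilon$, with $c_0$ a small constant. Then (6) shows that $\nu_j\neq0$ for every $j\ge1$. If $D_j=0$, integration shows that $\nu_j$ has an atom with the sign of $q_j$.

Such $(\nu,\epsilon)$ exist because $\mathcal E(A)\to0$. If all $D_j$ were zero, it would follow that $\sum_jq_j\delta_{\theta_j}\in\mathcal S_k$, which we excluded. Hence some $D_j\ge1$.

**Step 3 - Existence and size of the index.** For large $A$, apply (6) with $\epsilon=1$ to a minimizer $\nu$ of $\mathcal E(A)$. Choose $j$ with $D_j\ge1$, and let $N$ be the number of atoms of $\nu_j$. Lemma 2 gives $\mathcal E(A)\gtrsim A^{-2N/D_j}$.

- If $J\ge2$, another node uses an atom. So $N\le2k-1$ and $2N/D_j\le4k-2$.
- If $J=1$, then for almost every $x$ the ratio $g_0/f_{\theta_1}$ is a nonnegative polynomial in $y$ of degree $D_1$. So $D_1$ is even, and $2N/D_1\le2k\le4k-2$.

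Thus $\mathcal E(A)\gtrsim A^{-(4k-2)}$. By Lemma 1(b), $\mathcal E(A)$ is comparable to the minimum of $\mathsf m_{8k-2}(g_0-p_\mu)$ over the same set. This minimum is a semialgebraic function of $A$. The power law gives $\mathcal E(A)\asymp A^{1-\kappa}$ with $\kappa$ rational and $1<\kappa\le4k-1$. This proves (a).

**Step 4 - Replacement by groups of mass of order one.** Suppose that $|\nu|\le1$, $0<\epsilon\le1$ and $v\le c_0\epsilon$. For each $j\ge1$ and $\epsilon'\in(0,1]$, we construct a measure $\nu_j^{\epsilon'}$ on $U_j$ with no more atoms of either sign than $\nu_j$.

If $D_j=0$, take $\nu_j^{\epsilon'}=\epsilon'q_j\delta_{\theta_j}$.

If $D_j\ge1$, let $\mathcal E_j(A)$ be the least value of $\|g_j-p_\mu\|_1$ over measures $\mu$ on $U_j$ with $|\mu|\le A$ and no more atoms of either sign than $\nu_j$. Only finitely many functions $\mathcal E_j$ arise as $\nu$ varies. By Lemmas 1(b) and 2 and the power law, $\mathcal E_j(A)\asymp A^{1-\kappa_j}$ for some $\kappa_j\ge1$. By (6), $\epsilon\,\mathcal E_j(1/\epsilon)\lesssim v\le c_0\epsilon$. If $c_0$ is small enough, this forces
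$$\kappa_j>1,\qquad\epsilon^{\kappa_j}\lesssim v.\tag{7}$$

A minimizer $\mu$ of $\mathcal E_j(A)$ satisfies $\mathcal E_j(\max\{|\mu|,1\})=\mathcal E_j(A)$. Since $\kappa_j>1$, it follows that $|\mu|\asymp A$ for all $A$ at least some constant $A_0$. Take $A=A_0/\epsilon'$ and $\nu_j^{\epsilon'}=\epsilon'\mu$. Then
$$|\nu_j^{\epsilon'}|\asymp1,\qquad\|p_{\nu_j^{\epsilon'}}-\epsilon'g_j\|_1\lesssim(\epsilon')^{\kappa_j}.\tag{8}$$

**Step 5 - From total variation to Hellinger distance.** Let $0<\epsilon'\le1$ and $\tilde\nu=\sum_{j\ge1}\tilde\nu_j\in\mathcal S_k$, with $\tilde\nu_j$ supported in $U_j$. Suppose that

- $\tilde\nu_j=\epsilon'q_j\delta_{\theta_j}$ when $D_j=0$;
- $|\tilde\nu_j|\asymp1$ and $\|p_{\tilde\nu_j}-\epsilon'g_j\|_1\lesssim v'$ when $D_j\ge1$.

We claim that the pair generated by $\tilde\nu$ has densities $p,p'$ with
$$h(p,p')\lesssim v'.\tag{9}$$

Indeed, $|\tilde\nu|\asymp1$, integration gives $|\tilde\nu(\Theta)-\epsilon'|\lesssim v'$, and
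$$2|\tilde\nu|(p-p')=\sum_{j:D_j\ge1}(p_{\tilde\nu_j}-\epsilon'g_j)+(\epsilon'-\tilde\nu(\Theta))g_0 .$$
We have $p+p'\ge g_0$. For $D_j\ge1$ we also have $p+p'\gtrsim f_{\vartheta_j}$, where $\vartheta_j$ is the atom of $\tilde\nu_j$ with the largest absolute weight. Apply Lemma 1(d), centered at $\vartheta_j$, to the $j$th summand. This gives $h^2\le\int(p-p')^2/(p+p')\lesssim v'^2$, which is (9).

Now let $\epsilon$ be small, let $\mu$ minimize $\mathcal E(1/\epsilon)$, and put $\nu=\epsilon\mu$. Then $v\asymp\epsilon^\kappa=o(\epsilon)$. By (7)–(9), the pair generated by $\sum_j\nu_j^\epsilon$ satisfies $h\lesssim\epsilon^\kappa$ and $\lambda-\lambda'\asymp\epsilon$. Taking $\epsilon=cn^{-1/(2\kappa)}$ proves the lower bound in (4).

**Step 6 - Upper bounds.** Let $\kappa<\infty$. For $\epsilon=\lambda-\lambda'\ne0$, identity (2) gives
$$2V\ge|\epsilon|\,\mathcal E\big((\lambda+\lambda')/|\epsilon|\big).$$
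This is (3), and it implies identifiability. Proposition 1 and Jensen's inequality give both risk bounds. ∎

### A.2 Proof of Theorem 2

**Step 1 - A lower bound for every base.** For small $\ell>0$, consider
$$\nu=\sum_{i=0}^{2k-1}(-1)^i\binom{2k-1}{i}\delta_{(a^\circ,b^\circ,\sigma^\circ+i\ell)} .$$
This measure lies in $\mathcal S_k$, and satisfies $\nu(\Theta)=0$, $\tau(\nu)\asymp\ell$ and $\|p_\nu\|_1\lesssim\ell^{2k-1}$. By Lemmas 1(d) and 3(a), the pair it generates has $h\lesssim\ell^{2k-1}$ and $\mathcal D\asymp\ell$.

**Step 2 - The inverse bound.** For small $\ell$, define
$$\Omega(\ell)=\inf\{\|p_\nu-\nu(\Theta)g_0\|_1:\ \nu\in\mathcal S_k,\ |\nu|\le1,\ \tau(\nu)\ge\ell\}.$$
For $\nu$ in this set, put $\epsilon=\nu(\Theta)$ and $v=\|p_\nu-\epsilon g_0\|_1$. By (3), $|\epsilon|\lesssim v^{1/\kappa}$.

If $\kappa=1$, then $\|p_\nu\|_1\lesssim v$. Lemma 3(b) and Step 1 give $\Omega(\ell)\asymp\ell^{2k-1}$.

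If $\kappa>1$, Lemma 3(c) with $N=2k$ and $D=4k-2$ gives $\Omega(\ell)\gtrsim\ell^{4k-1}$. The function $\tau$ is semialgebraic in the weights and atoms. So Lemma 1(b) and the power law apply.

In both cases $\Omega(\ell)\asymp\ell^{\kappa_*}$ for a rational $\kappa_*\le4k-1$. Step 1 and the pairs of Appendix A.1 show that $\kappa_*\ge\max\{\kappa,2k-1\}$. Homogeneity gives
$$\|p_\nu-\nu(\Theta)g_0\|_1\gtrsim|\nu|^{1-\kappa_*}\tau(\nu)^{\kappa_*}\qquad(0\neq\nu\in\mathcal S_k).\tag{10}$$
With Lemma 3(a) and Proposition 1, this proves the inverse bound and the upper bounds on the risk.

**Step 3 - The matching lower bound.** If $\kappa_*=\max\{\kappa,2k-1\}$, the pairs already constructed suffice. Assume that $\kappa_*$ is larger, so that $\kappa>1$.

For each small $\ell$, choose $\nu$ as in Step 2 with $v\lesssim\ell^{\kappa_*}$. Changing its sign if necessary, assume $\epsilon\ge0$. Then $\epsilon\lesssim v^{1/\kappa}=o(\ell)$. Lemma 3(b) gives $\ell^{2k-1}\lesssim v+\epsilon$, so $v=o(\epsilon)$. Steps 2 and 4 of Appendix A.1 therefore apply to $\nu$.

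Some group satisfies $\tau(\nu_j)\gtrsim\ell$. It is not $\nu_0$, since $\tau(\nu_0)\lesssim v^{1/(2k-1)}=o(\ell)$ by (6). Nor does it have $D_j=0$. In that case $J\ge2$ and the group has at most $2k-1$ atoms, so Lemma 3(c) gives
$$\tau(\nu_j)\lesssim\epsilon+v^{1/(2k-1)}=o(\ell).$$
We may thus label this group $j=1$, with $D_1\ge1$.

Put $M=|\nu_1|$, so that $\ell\lesssim M\le1$, and put $\epsilon'=\epsilon/M\le1$. Define
$$\tilde\nu=\nu_1/M+\sum_{j\ge2}\nu_j^{\epsilon'},\qquad v'=v/M+\sum_{j\ge2:\,D_j\ge1}(\epsilon/M)^{\kappa_j}.$$
The hypotheses of (9) hold, and $\tau(\tilde\nu)\gtrsim\ell/M$. Applying (10) to $\tilde\nu$ yields $(\ell/M)^{\kappa_*}\lesssim v'$.

The terms of $v'$ with $\kappa_j\ge\kappa_*$ are $o((\ell/M)^{\kappa_*})$, because $\epsilon=o(\ell)$. By (7), all other terms are $O(\ell^{\kappa_*}M^{-\beta})$ for a fixed $\beta<\kappa_*$. Here we use that the $\kappa_j$ range over a finite set.

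It follows that $M\gtrsim1$, and then $v'\lesssim\ell^{\kappa_*}$. The pair generated by $\tilde\nu$ has $h\lesssim\ell^{\kappa_*}$ and $\mathcal D\gtrsim\ell$. Le Cam's bound completes the proof. ∎

### A.3 Proof of Theorem 3

Each Gram–Charlier base used below has a node of positive degree. By uniqueness of the representation, its index is finite.

**Part (a).** By Theorem 1, it suffices to show that $\mathcal E(A)\lesssim A^{-(4k-2)}$.

For $k=1$, we have $g_0=f_{\theta^\circ}+2\sigma^\circ\partial_\sigma f_{\theta^\circ}$. For small $\delta$, the measure
$$\mu=\sum_\pm\Big(\frac12\pm\frac{\sigma^\circ}{\delta}\Big)\delta_{(a^\circ,b^\circ,\sigma^\circ\pm\delta)}$$
lies in $\mathcal S_1$ and has $|\mu|\asymp1/\delta$. Taylor's formula gives $\|p_\mu-g_0\|_1\lesssim\delta^2$.

For $k\ge2$, take $c_i$ and $z_i=(m_i,s_i)$ from Lemma 4, and set
$$\mu=\delta_{\theta^+}+\frac\gamma\delta\sum_ic_i\,\delta_{(a^\circ,\,b^\circ+\delta m_i,\,\sigma^\circ+\delta^2s_i)}\in\mathcal S_k .$$
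Again $|\mu|\lesssim1/\delta$. The transform of $p_\mu-g_0$ is
$$\gamma\hat f_{\theta^\circ}(x,t)\Big(\delta^{-1}\sum_ic_iE_{z_i}(\delta t)-t\Big).$$
Each Taylor coefficient is $O(\delta^{4k-2})$. Lemma 1(b) gives $\|p_\mu-g_0\|_1\lesssim\delta^{4k-2}$.

**Part (b).** Any base that is not Gram–Charlier has index one. Write a given rational number greater than one as $(N+1)/D$ with $1\le D\le N-1$.

*Construction.* Choose distinct reals $w_1,\dots,w_N$, translated so that $\pi(w)=\prod_i(w-w_i)$ has $\pi^{(D)}(0)=0$. Lagrange interpolation gives weights $c_i$ with $\sum_ic_iq(w_i)=q^{(D)}(0)$ for $\deg q<N$. The identity also holds for $q=\pi$, and hence for $\deg q\le N$.

Choose $N_++N_-=N$ so that at most $N_+$ weights are positive and at most $N_-$ are negative. Let $k=N+1$. Let $\mu_1$ satisfy $\mu_1(\Theta)=1$ and have exactly $k-N_+$ positive and $k-N_-$ negative atoms, of the form $(a^\circ,b^\circ,\sigma)$ with $\sigma^\circ<\sigma\le\sigma^+$. Take all its weights small except one at $\theta^+$. For small $\gamma$,
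$$g_0=p_{\mu_1}+\gamma\partial_1^Df_{\theta^\circ}$$
is a conditional density. The measure $\mu_1+\gamma\delta^{-D}\sum_ic_i\delta_{\theta^\circ+\delta w_ie_1}$ approximates it with error $O(\delta^{N+1-D})$. Hence $\kappa\ge(N+1)/D$.

*Converse.* Let $A$ be large and write $\mathcal E=\mathcal E(A)$. Split a minimizer as in (6). The nodes of $\mu_1$ use at least $2k-N$ atoms, so the group at $\theta^\circ$ has at most $N$.

Let $c_i'$ be the weights of this group, and let $v_i$ be the offsets of its first slope coordinates from that of $\theta^\circ$. Pad with zeros and order so that $|v_1|\ge\dots\ge|v_N|$. Put $\Pi_j=|v_1\cdots v_j|$ and $\Pi_0=1$. Divide the transform of the group's error by $\hat f_{\theta^\circ}$ and read off the coefficients of $(x_1t)^l$. By (6) and Lemma 1(b),
$$\Big|\sum_ic_i'q(v_i)-\gamma q^{(D)}(0)\Big|\lesssim\mathcal E\tag{11}$$
for polynomials $q$ of degree at most $N+1$ with bounded coefficients.

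Take $q_0(w)=\prod_i(w-v_i)$ and $wq_0(w)$ in (11). The coefficients of $w^{D}$ and $w^{D-1}$ in $q_0$ are then $O(\mathcal E)$. We claim that
$$\Pi_{N-D+1}\lesssim|v_{N-D+1}|\,\big|[w^D]q_0\big|+\big|[w^{D-1}]q_0\big|.\tag{12}$$
This is trivial if $v_{N-D+1}=0$. Otherwise, by homogeneity, assume that $|v_{N-D+1}|=1$. Then
$$\pm q_0/\Pi_{N-D+1}=\prod_{i\le N-D+1}(1-w/v_i)\prod_{i>N-D+1}(w-v_i).$$
These polynomials lie in a compact family of real-rooted polynomials of degree at least $D$ that vanish at zero to order at most $D-1$. If both coefficients vanished for a member of this family, its $(D-1)$st derivative would have a multiple root at zero. By Rolle's theorem, the member itself would then vanish there to order at least $D+1$. This is impossible, so compactness gives (12).

Thus $\Pi_{N-D+1}\lesssim\mathcal E$. For a large constant $C$, let $j\le N-D$ be the largest index with $\Pi_j\ge C\mathcal E$. Then $\Pi_{j+1}\le C\mathcal E$, so $|v_{j+1}|\lesssim\mathcal E^{1/(N-D+1)}$. Taking $q=w^D\prod_{i\le j}(w-v_i)$ in (11) gives
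$$\gamma D!\,\Pi_j\le O(\mathcal E)+2^jA|v_{j+1}|^D\,\Pi_j .$$
For $C$ large this implies $A|v_{j+1}|^D\gtrsim1$. Therefore $\mathcal E\gtrsim A^{-(N+1-D)/D}$, and $\kappa=(N+1)/D$. ∎

### A.4 Proof of Theorem 4

The base $g_T$ has a node of degree three, so its index is finite for all $k$. By Theorem 1, $k_c$ is the least $k$ for which $\mathcal E(A)\to0$.

Suppose that $\mathcal E(A)\to0$. Apply (6) and Lemma 1(b) to the group at $\theta^\circ$, and divide its transform by $\hat f_{\theta^\circ}$. The terms of degree three in both $t$ and $x$ give
$$\tfrac16\sum_ic_i\big((a_i-a^\circ)^\top x\big)^3\to\gamma T(x),$$
with at most $2k$ summands. Hence $\underline R(T)\le2k$.

Conversely, let $T$ be a limit of sums of $R$ cubes $(w_i^\top x)^3$. Each $(w_i^\top\partial_a)^3f_{\theta^\circ}$ is an $L^1$ limit of third finite differences, which have two positive and two negative weights. Adding the atom $\theta^+$ shows that $\mathcal E(A)\to0$ for $k=2R+1$.

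Let $B_m$ be the real tensor border rank of $m\times m$ matrix multiplication. It is classical that $B_m=m^{\omega+o(1)}$ [13, Chapter 15]. We pass to cubic forms by symmetrization, as in [14]. For $T=\operatorname{tr}(M_1M_2M_3)$,
$$B_m\le\underline R(T)\le4B_m .$$
The first inequality holds because the trilinear part of a cube has rank at most one. The second follows from $24uvw=\sum_{s,s'=\pm1}ss'(u+sv+s'w)^3$. ∎

## B PROOF OF AUXILIARY RESULTS

### B.1 Exponential Sums

An *exponential sum* is a function $F=\sum_{j=1}^NQ_j(t)E_{z_j}(t)$ with distinct nodes $z_j=(m_j,s_j)$ and nonzero real polynomials $Q_j$. Its order is $\sum_j(\deg Q_j+2)-2$. Distances between nodes are measured by $\max\{|m-m'|,|s-s'|^{1/2}\}$. Put
$$[F]_r=\max_{l\le r}\big|[t^l]F\big|,\qquad\|F\|_*=\sup_{t\in\mathbb C}|F(t)|e^{-|t|^2}.$$
For bounded $z$ we have $[FE_z]_r\asymp[F]_r$.

**Lemma 5.** An exponential sum with at least one node and order at most $r$ satisfies $[F]_r>0$.

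*Proof.* The term with lexicographically largest $(s_j,m_j)$ dominates as $t\to+\infty$, so $F\not\equiv0$. After multiplying by $e^{Kt^2}$, we may assume that all $s_j>0$. Then $F$ is the moment generating function of
$$w=\sum_jQ_j(-\partial_y)\varphi_{m_j,s_j},$$
where $\varphi_{m,s}$ is the $N(m,s)$ density.

We show by induction on $N$ that the number of sign changes of $w$ is at most the order of $F$. This is clear for $N=1$. An upper bound on sign changes is preserved under pointwise limits, so we may assume $s_1>\dots>s_N$. Put
$$w_0=\sum_{j<N}Q_j(-\partial_y)\varphi_{m_j,s_j-s_N},\qquad D=\deg Q_N .$$

On $I=[m_N-\delta,m_N+\delta]$, replace $w_0$ by the polynomial $\pi$ of degree at most $D$ satisfying
$$\int_I\pi(y)(y-m_N)^l\,dy=l!\,[t^l]Q_N\qquad(0\le l\le D).$$
This adds at most $D+2$ sign changes. By scaling, $\int_I|\pi|=O(\delta^{-D})$. Taylor's formula then shows that the modified function, convolved with $\varphi_{0,s_N}$, converges pointwise to $w$ as $\delta\to0$. Gaussian convolution does not increase the number of sign changes of a bounded function [15]. This completes the induction.

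There is consequently a nonzero polynomial $q$ of degree at most $r$ with $qw\ge0$. Since $\int qw>0$, some moment of $w$ of order at most $r$ is nonzero. ∎

**Lemma 6.** Let $F$ have order at most $r$ and nodes in the unit ball.

(a) $\|F\|_*\le C_r[F]_r$.

(b) If $F'$ is the part of $F$ carried by an $\eta$-isolated set of nodes, then $[F']_r\le C_{r,\eta}[F]_r$.

*Proof.* **Step 1 - Expansion of a small cluster.** Suppose that the nodes of $F$ are within $\delta\le1$ of $z$, and that (a) holds for the rescaled sum $(F/E_z)(t/\delta)$. Cauchy's estimate gives
$$\big|[t^l](F/E_z)\big|\le C\,\delta^{l-r}(2e/l)^{l/2}\,[F/E_z]_r\qquad(l>r).\tag{13}$$
Let $P$ be the Taylor polynomial of $F/E_z$ of degree $r$. Since $|t|^l\le(2l/e)^{l/2}e^{|t|^2/4}$, summing (13) gives
$$\|F-PE_z\|_*\le C\delta[P]_r\tag{14}$$
for $\delta\le1/4$ and $z$ in the unit ball.

**Step 2 - Limits.** Consider a sequence $F_n$ as in the lemma. Pass to a subsequence along which the number of nodes and the degrees are constant and the nodes converge. Group the terms by their distinct limiting nodes $z_j$, so that $F_n=\sum_jF_{n,j}$, with $F_{n,j}$ of order $r_j$.

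Suppose that (a) is known for sums with as many nodes as any of these groups. Apply (14) to each group with $r=r_j$, obtaining polynomials $P_{n,j}$. Let $M_n=\max_j[P_{n,j}]_{r_j}$, which is positive by Lemma 5. Along a further subsequence,
$$F_{n,j}/M_n\to P_jE_{z_j}\quad\text{in }\|\cdot\|_*,$$
where $\deg P_j\le r_j$ and some $P_j\ne0$.

The sum $\sum_jP_jE_{z_j}$ has order at most $\sum_j(r_j+2)-2\le r$. By Lemma 5, $[F_n]_r/M_n$ has a positive limit. Hence, along this subsequence,
$$\sum_j\|F_{n,j}\|_*=O([F_n]_r).\tag{15}$$

**Step 3 - Induction.** We prove (a), for all $r$, by induction on the number $N$ of nodes. The case $N=1$ is immediate.

If (a) failed along a sequence whose node sets have diameter at least $1/4$, there would be at least two limiting nodes. Every group would have fewer than $N$ nodes, and (15) would give a contradiction.

If the diameter is $\delta<1/4$, let $z$ be one of the nodes. The rescaled sum has diameter one, so the case just proved gives (14). Thus $\|F\|_*\lesssim[P]_r\asymp[F]_r$.

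This proves (a). Now (15) holds along a subsequence of every sequence. Nodes at distance at least $\eta$ fall into different groups, so (b) follows by contradiction. ∎

By rescaling, part (b) holds for nodes in any fixed bounded set. The next lemma carries information from small scales up to scale one.

**Lemma 7.** Fix $r\le R$, $\eta\in(0,1]$ and a bounded set containing a point $z$ and all nodes of $F$. Suppose that $F$ has order at most $R$, and that its part in every ball of radius $\eta$ has order at most $r$. Let $F_\delta$ be the part within distance $\delta$ of $z$. Call $\delta$ *good* if no node has distance in $(\delta,2\delta)$ from $z$.

(a) For good $\delta\le\eta$ and $l\le r$, we have $\big|[t^l](F_\delta/E_z)\big|\lesssim\delta^{l-r}[F]_R$.

(b) If $F_S$ is the part carried by a $\delta$-isolated set $S$ of nodes, with $\delta\le1$, then $|F_S(0)|\lesssim\delta^{-r}[F]_R$.

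*Proof.* (a) Assume $z=0$, and let $N\le R/2+1$ be the number of nodes. Every interval $[\varrho,2^N\varrho]$ contains a good radius. Put
$$M(\delta)=\max_{l\le r}\delta^{r-l}\big|[t^l]F_\delta\big| .$$
Let $\varrho\ge2\delta$ be the distance from zero to the nearest node outside $F_\delta$, with $\varrho=\infty$ if there is none.

If $2^N\varrho>\eta$, the nodes of $F_\delta$ are $2^{-N-1}\eta$-isolated. Lemma 6(b) then gives $M(\delta)\lesssim[F]_R$.

Otherwise, choose a good $\delta'\in[\varrho,2^N\varrho]$. The sum $F_{\delta'}(t/\delta')$ has order at most $r$ and nodes in the unit ball. Its part $F_\delta(t/\delta')$ is $2^{-N-1}$-isolated. Lemma 6(b) gives
$$M(\delta)\le\delta'^{\,r}[F_\delta(\cdot/\delta')]_r\lesssim\delta'^{\,r}[F_{\delta'}(\cdot/\delta')]_r=M(\delta').$$
Each such step absorbs a node, so we reach the first case after at most $N$ steps.

(b) By the pigeonhole principle, there is $\delta'\asymp\delta$ with $\delta'\le\min\{\delta/2,\eta\}$ such that no distance between nodes lies in $(\delta',3\delta')$. Being within distance $\delta'$ is then an equivalence relation on the nodes, and $S$ is a union of classes. Each class consists of the nodes within the good radius $\delta'$ of any one of its members. Apply (a) with $l=0$ to each class. ∎

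### B.2 Proof of Lemma 1

For $u\in\mathcal H_r$, each $\hat u(x,\cdot)$ is zero or an exponential sum of order at most $r$. For almost every $x$, the points $z_x(\theta_j)$ are distinct and the polynomials $Q_j(x,\cdot)$ are nonzero. By Lemma 5, a representation with at least one node therefore has $\mathsf m_r(u)>0$ and $\|u\|_1>0$. In particular, representations are unique.

Write $\|u\|_\theta^2=\int u^2/f_\theta$, so that $\|u\|_1\le\|u\|_\theta$. Suppose that all nodes are within a small distance $\delta$ of $\theta$, and write $\hat u/\hat f_\theta=\sum_l\alpha_l(x)t^l$. The Hermite expansion of $u/f_\theta$ gives
$$u=\sum_l\alpha_l(x)(-\partial_y)^lf_\theta,\qquad\|u\|_\theta^2=\sum_l\frac{l!}{\sigma^l}\,\mathbb E\,\alpha_l(X)^2 .$$
Let $P=\sum_{l\le r}\alpha_l(x)t^l$, and let $\|P\|$ be its largest absolute coefficient. Each $\alpha_l$ has degree at most $l$. Apply (13) at every $x\in\mathcal X$, with radius $C\delta$, and use $l!\le l^l$. For small $\delta$ we obtain
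$$\|u-P(x,-\partial_y)f_\theta\|_\theta\lesssim\delta\|P\|.\tag{16}$$
By equivalence of norms in finite dimension, both $\|P(x,-\partial_y)f_\theta\|_1$ and $\|P(x,-\partial_y)f_\theta\|_\theta$ are comparable to $\|P\|$, uniformly over the compact set $\Theta$. This proves (d).

Now take any sequence of nonzero $u_n\in\mathcal H_r$. As in Lemma 6, pass to a subsequence and split $u_n=\sum_ju_{n,j}$ according to the limiting nodes $\theta_j$. Apply (16) to each group with its own order $r_j$, and put $M_n=\max_j\|P_{n,j}\|>0$.

Along a further subsequence, $u_{n,j}/M_n\to P_j(x,-\partial_y)f_{\theta_j}$ in $\|\cdot\|_{\theta_j}$. This implies convergence in $L^1$ and convergence of all moment polynomials. The sum of the limits is nonzero and has order at most $\sum_j(r_j+2)-2\le r$.

Thus every sequence has a subsequence along which $u_n/\|u_n\|_1$ converges to an element of $\mathcal H_r$ and
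$$\|u_n\|_1\asymp\mathsf m_r(u_n)\asymp\sum_j\|u_{n,j}\|_1 .$$
This gives (a), and gives (b) and (c) by contradiction. ∎

### B.3 Proof of Lemma 2

Write $g=Q(x,-\partial_y)f_\theta$. Fix $x\in\mathcal X$ at which the leading coefficient $q_D(x)$ of $Q$ is nonzero. The sum $F=\hat p_\mu(x,\cdot)-\hat g(x,\cdot)$ has order at most $r=2N+D$.

Let $z=z_x(\theta)$, and choose a good radius $\delta\in[2^{-N}cA^{-1/D},cA^{-1/D}]$. Then
$$[t^D](F_\delta/E_z)=-q_D(x)+O(A\delta^D).$$
For a small constant $c$, this has absolute value at least $|q_D(x)|/2$. Lemma 7(a), with $R=r$ and $\eta=1$, and Lemma 1(b) give
$$1\lesssim\delta^{-2N}[F]_r\lesssim A^{2N/D}\|p_\mu-g\|_1 .\qquad∎$$

### B.4 Proof of Lemma 3

We use the following enlargement twice. Let $S$ be $\delta$-isolated in $\operatorname{supp}\nu$, and let $\Lambda\supset\operatorname{supp}\nu$ have $K$ points. By the pigeonhole principle, one of the sets
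$$S'=\{\theta\in\Lambda:\rho(\theta,S)\le i\delta/(K+1)\},\qquad0\le i\le K,$$
is $\delta/(K+1)$-isolated in $\Lambda$. It satisfies $\nu(S')=\nu(S)$.

**Part (a).** Assume $\lambda\ge\lambda'$, and take $\nu,\epsilon$ from (2). Then $\lambda(G-G')=\nu-\epsilon G'$ and $\epsilon\le\tau(\nu)$. Let $\Lambda=\operatorname{supp}G\cup\operatorname{supp}G'$.

Every coupling moves mass at least $|(G-G')(S')|$ between $S'$ and its complement. Hence $\delta^2|\nu(S)|\lesssim\lambda W^2+\epsilon$, and so $\tau(\nu)\lesssim\mathcal D$.

Conversely, take a minimum spanning tree of $\Lambda$. Removing an edge $e$ of length $\delta_e$ leaves a $\delta_e$-isolated component $S_e$. If each edge is given cost $\delta_e^2$, the optimal cost of transport along the tree is $\sum_e\delta_e^2|(G-G')(S_e)|$. By the Cauchy–Schwarz inequality along paths, $W^2$ is at most $2k$ times this cost. Therefore
$$\lambda W^2\lesssim\sum_e\delta_e^2\big(|\nu(S_e)|+\epsilon\big)\lesssim\tau(\nu).$$

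**Parts (b) and (c).** Let $\Lambda$ consist of the atoms of $\nu$ and the nodes of $g$. Since $X$ is bounded and has a density,
$$\sup_{\|a\|+|b|=1}\mathbb P(|a^\top X+b|\le c)\to0\quad\text{as }c\to0.$$
A union bound gives $x\in\mathcal X$ such that $z_x$ preserves all distances in $\Lambda$ up to constant factors independent of $\nu$.

Put $F=\hat p_\nu(x,\cdot)-\epsilon\hat g(x,\cdot)$ and $v=\|p_\nu-\epsilon g\|_1$. A ball of small fixed radius contains the image of at most one node of $g$. So Lemma 7 applies with $r=2N+D$ and a fixed $R$. Applying Lemma 7(b) to the image of $S'$, and then Lemma 1(b), gives
$$|\nu(S)|\lesssim|\epsilon|+\delta^{-r}v .$$
Also $|\nu(S)|\le1$. Since $\delta^2\min\{1,\delta^{-r}v\}\le v^{2/r}$ for $r\ge2$, part (c) follows. Part (b) is the same argument with $g=0$, $\epsilon=0$ and $r=4k-2$. ∎

### B.5 Proof of Lemma 4

Let $(\xi_i,w_i)$ be the $(2k-1)$-point Gauss–Hermite rule for $N(0,1)$. It is symmetric and has positive weights. It is exact through degree $4k-3$ and underestimates the moment of order $4k-2$. Hence
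$$\sum_iw_ie^{\xi_it}=e^{t^2/2}-\beta t^{4k-2}+O(t^{4k}),\qquad\beta>0 .$$
Differentiate and multiply by $e^{-t^2/2}$. With $L=4k-3$ and $\beta'=(4k-2)\beta$, this gives
$$\sum_{\xi_i\ne0}w_i\xi_i\,E_{(\xi_i,-1)}(t)=t-\beta't^L+O(t^{L+2}).\tag{17}$$
The sum has $k-1$ positive and $k-1$ negative weights.

The derivatives of this sum with respect to its weights and nodes span the functions $e^{-t^2/2}t^je^{\xi_it}$, where $j=0,1,2$ and $\xi_i\neq0$. Apart from the common factor, these form a fundamental system of a linear differential equation of order $6k-6\ge L$. The map from weights and nodes to the Taylor coefficients of orders $0,\dots,L-1$ therefore has surjective derivative.

Let $\mathrm{He}_l$ be the probabilists' Hermite polynomials, and let $\xi$ be the smallest root of $\mathrm{He}_{L+1}$. Since $L$ is odd and the roots interlace, $H:=-\mathrm{He}_L(\xi)/L!$ is positive. Add to (17) the term
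$$-\alpha\delta^LE_{(\xi/\delta+\zeta,\,-1/\delta^2)}(t)=-\alpha\sum_l\delta^{L-l}\,\mathrm{He}_l(\xi+\delta\zeta)\frac{t^l}{l!} .$$
Its coefficients of order at most $L+1$ are polynomials in $(\alpha,\zeta,\delta)$. At $\delta=0$, those of order below $L$ vanish, and those of orders $L$ and $L+1$ equal $\alpha H$ and $\alpha\zeta H$.

Consider the $L+2$ equations requiring the total sum to be $t+O(t^{L+2})$. At $\delta=0$ they are solved by the weights and nodes of (17), together with $\alpha=\beta'/H$ and $\zeta=0$. At this solution, the derivative in these unknowns is block triangular and surjective.

The implicit function theorem gives a nearby solution for small $\delta>0$. The old weights keep their signs, the new weight is negative, and $L+2=4k-1$. ∎

### B.6 Proof of Proposition 1

**Maximum likelihood.** Parametrize the model by the proportion, the weights and the atoms, which range over a compact convex set. Pointwise in $(x,y)$, the density is Lipschitz in these parameters with constant $g_0(y|x)+Ce^{-cy^2}$. This function is integrable.

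A $\delta^2$-grid of parameters thus gives brackets of $L^1$ width $O(\delta^2)$, and hence of Hellinger width $O(\delta)$. The Hellinger bracketing entropy is $O(\log(2/\delta))$. For any class of densities with this entropy bound, the MLE satisfies
$$\mathbb P(h>\delta)\le Ce^{-n\delta^2/C}\quad\text{for }\delta\ge C\sqrt{\log n/n},$$
uniformly over the class [16, Theorem 7.4]. Integrating and using $V\le\sqrt2\,h$ proves the first claim.

**Minimum distance.** The normalized differences $(p-p')/\|p-p'\|_1$ of distinct model densities form a relatively compact subset of $L^1$:

- If $\mathcal E(A)\to0$, they lie in $\mathcal H_{8k-2}$, and Lemma 1(a) applies.
- Otherwise, (2) gives $|\epsilon|+\|p_\nu\|_1\lesssim\|p-p'\|_1$, and Lemma 1(a) applies to $p_\nu$.

Choose a finite $1/4$-net $u_1,\dots,u_K$ from this set, and put $\psi_i=\operatorname{sign}u_i$. For all $p,p'$ in the model,
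$$\max_i\Big|\int\psi_i(p-p')\Big|\ge\tfrac34\|p-p'\|_1 .$$
Following Yatracos [17], let $(\tilde\lambda_n,\widetilde G_n)$ minimize $\max_i|\mathbb P_n\psi_i-\int\psi_ip_{\lambda,G}|$, where $\mathbb P_n$ is the empirical measure. At the true parameter,
$$\|p_{\tilde\lambda_n,\widetilde G_n}-p_{\lambda,G}\|_1\le\tfrac83\max_i\big|\mathbb P_n\psi_i-\mathbb E\psi_i\big| .$$
The right side has expectation $O(n^{-1/2})$, because there are finitely many $\psi_i$ and they are bounded. ∎
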